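\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\bu}{\mathbf u}
\newcommand{\bq}{\mathbf q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bA}{\mathbf A}
\newcommand{\Nd}{\mathcal N_{\mathrm{det}}}
\newcommand{\Nr}{\mathcal N_{\mathrm{ran}}}
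\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily The Exact Asymptotic Cost of\\ Composite Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $T$ be an operator on a Hilbert space which is assembled from finitely many nonexpansive operators by compositions, convex combinations, and possibly feedback loops. We determine how many evaluations of the individual operators are needed to reach $\|x-Tx\|\leq D/K$ when all the variables start within distance $D$ of a solution. For every fixed architecture, in the worst case over the operators and the dimension, the answer is $(2L+o(1))K$ as $K\to+\infty$. Here $L$ is the mean number of operators on a path drawn according to the weights of the convex combinations. Thus an average of any number of operators is asymptotically as cheap as one operator, wherever it occurs. The bound is attained by a deterministic block-update method, and no randomized method improves on it. Averagedness, smoothness, and common fixed points are not required. In the absence of loops, a randomized variant comes arbitrarily close to the same constant in expectation, with an additive overhead that does not depend on the accuracy.
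\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. We study fixed point problems in which the operator is given as a network of simpler ones, each of which can be evaluated separately.

\begin{definition}
\label{d:1}
An \emph{architecture} is a finite set $V$ of nodes with an input $0$ and an output $o\neq 0$. The input has no parent. Every other node $v$ is of one of two kinds.
\begin{itemize}[itemsep=0pt]
\item An \emph{operator node} has one parent, denoted by $v^-$. These nodes form a nonempty set $I$.
\item An \emph{averaging node} has one or more parents $u$. Each pair $e=(u,v)$ is a \emph{link} and carries a weight $\omega_e>0$, and the weights of the links into $v$ add up to $1$. The set of links is $E$.
\end{itemize}
A \emph{path} of length $s$ is a sequence $0=v_0,v_1,\ldots,v_s=o$, possibly with repetitions, in which each node is a parent of the next. Every node is required to lie on a path. The architecture is \emph{acyclic} if no path repeats a node. Its \emph{size} is $M=|I|+|E|$.

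The \emph{backward walk} moves from a node to one of its parents, drawn according to the weights at averaging nodes, and it stops at $0$. Let $p_v$ be its expected number of visits to $v$ when it starts from $o$. The \emph{mean depth} is $L=\sum_{v\in I}p_v$.
\end{definition}

Attach a nonexpansive (that is, $1$-Lipschitzian) operator $R_v\colon\HH\to\HH$ to every $v\in I$. As shown in Lemma~\ref{l:flow}, for every $x\in\HH$ the system
\begin{equation}
\label{e:sys}
y_0=x,\qquad y_v=R_vy_{v^-}\;\;(v\in I),\qquad
y_v=\sum_{(u,v)\in E}\omega_{(u,v)}y_u\;\;(v\notin I\cup\{0\})
\end{equation}
has a unique solution $(F_vx)_{v\in V}$, and each $F_v$ is nonexpansive. The \emph{composite operator} is $T=F_o$.

\begin{problem}
\label{prob:1}
Let $K\geq 1$, let $D>0$, and let $(a_v)_{v\in V}\in\HH^V$. Suppose that $T$ has a fixed point $x^*$ such that $\max_{v\in V}\|a_v-F_vx^*\|\leq D$. Find $x\in\HH$ such that $\|x-Tx\|\leq D/K$.
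\end{problem}

In the acyclic case only $a_0$ is needed, since one evaluation of $T$ supplies the points $a_v=F_va_0$. This case covers every finite expression made of compositions and convex combinations. Loops add implicitly defined operators, such as the resolvent of $\Id-S$ for a composite operator $S$, and systems of coupled equations.

Our starting point is the work of Combettes and Glaudin \cite{CG} on the operator
\begin{equation}
\label{e:cg}
T=T_0\circ\sum_{i=1}^m\omega_iT_i,
\end{equation}
where the operators $T_i$ are averaged. They showed that, even without common fixed points, one obtains convergence by updating only a block of operators at each iteration and recycling the other values; see \cite{MIM} for a related minimization method. Their purpose was to reduce the amount of computation. This raises two questions: how much can block updates save, and for which composite problems?

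For a single operator the cost is known exactly. Halpern's iteration \cite{Hal},
\begin{equation}
\label{e:hal}
x_{n+1}=\frac{x_0+(n+1)Tx_n}{n+2},
\end{equation}
converges strongly to a fixed point whenever one exists \cite{Wit}, and it satisfies $\|x_n-Tx_n\|\leq 2\|x_0-x^*\|/(n+1)$ \cite{Kim,Lie}. Park and Ryu \cite{PR} proved that no deterministic method does better. Applied to an acyclic architecture, \eqref{e:hal} solves Problem~\ref{prob:1} with about $2|I|K$ evaluations.

Savings are known for a single average. For inclusions involving an average of $m$ operators, Cai, Alacaoglu, and Diakonikolas \cite{CAD} obtain the randomized bound $\widetilde O(m+\sqrt m\,K)$ under mean cocoercivity, and also in the monotone Lipschitzian case. For the latter, Zhou \cite{Zho} removes the logarithms and gives a matching lower bound for linear-span methods. Under strong monotonicity assumptions, variance reduction gives fast linear rates \cite{Dav}. These analyses use unbiased estimates of the average, and unbiasedness is lost when the estimate passes through further nonlinear layers. Nested variance reduction for optimization \cite{ZX} deals with this through smoothness, which is not available here.

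We answer both questions for every architecture. A \emph{method} knows the architecture, $K$, $D$, and $(a_v)_{v\in V}$. It has access to the operators only through evaluations $R_vy$, at nodes and points that it may choose adaptively by arbitrary measurable rules. Let $\Nd(K)$ be the least $N$ such that, in every real Hilbert space, some deterministic method solves all instances of Problem~\ref{prob:1} with at most $N$ evaluations. Define $\Nr(K)$ likewise for randomized methods that succeed with probability at least $1/2$.

\begin{theorem}
\label{t:main}
Fix an architecture of size $M$ and mean depth $L$. Then
\begin{equation}
\label{e:main}
\lim_{K\to+\infty}\frac{\Nd(K)}{K}=\lim_{K\to+\infty}\frac{\Nr(K)}{K}=2L.
\end{equation}
Suppose in addition that it is acyclic, and let $H$ be the length of its longest path. Then, for every $\varepsilon\in\left]0,1\right]$ and $K\geq 1$:
\begin{enumerate}
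\item\label{t:maini}
$2LK-H\leq\Nr(K)\leq\Nd(K)\leq(2+\varepsilon)LK+O_\varepsilon\big(MH^2\sqrt K\ln(2HK)\big)$.
\item\label{t:mainii}
A randomized method achieves $\EE\|x-Tx\|^2\leq D^2/K^2$ with an expected number of evaluations at most $(2+\varepsilon)LK+O_\varepsilon(MH\ln(2MH/L))$.
\end{enumerate}
\end{theorem}

For acyclic architectures, the largest possible asymptotic gain over \eqref{e:hal} is therefore exactly $|I|/L$. For \eqref{e:cg} we have $L<2$, whatever $m$ and the weights are. For a composition of $d$ averages we have $L=d$, whatever their widths are. An irreducible system of $m$ coupled nonexpansive equations costs asymptotically as much as one equation (Corollary~\ref{c:sys}). The lower-order terms are not claimed to be optimal, and our constants in them are large. Also, our methods choose their own blocks, whereas \cite{CG} accepts any order with bounded gaps.

The blocks are the paths of the architecture. A single vector travels along a path, and each convex combination that it meets is replaced by a translation, whose vector we call an offset. Suppose that the paths are used in the right proportions. Then the error caused by incorrect offsets enters the energy balance as one bilinear term, which a suitable update of the offsets cancels. The result is a nonexpansive operator on a larger space that costs about $PL$ evaluations and does the work of $P$ applications of $T$. Offsets with zero mean have been used for one average of gradients in federated optimization \cite{Kar,MMSR}. The point here is that they can be placed inside an arbitrary nonlinear network with no loss in the leading constant.

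Section~\ref{sec:2} analyzes an inexact form of \eqref{e:hal}. The deterministic method is built in Section~\ref{sec:3}, the lower bound is proved in Section~\ref{sec:4}, and the randomized method is the subject of Section~\ref{sec:5}. Section~\ref{sec:6} contains applications.

\medskip\noindent
{\bfseries Notation.}
The scalar product of a Hilbert space is $\scal{\cdot}{\cdot}$. We set $A=\Id-T$. This operator is $2$-Lipschitzian and maximally monotone. For $\lambda>0$, its resolvent $J_\lambda=(\Id+\lambda A)^{-1}$ and $\Id-J_\lambda=\lambda AJ_\lambda$ are nonexpansive, and $\Fix J_\lambda=\Fix T$ \cite{BC}. Note that $J_\lambda a$ is the unique fixed point of $x\mapsto(a+\lambda Tx)/(\lambda+1)$. For $e=(u,v)\in E$, we set $p_e=p_v\omega_e>0$. The law of the backward walk started from $v$ is $\PP_v$, and $\ell$ is its number of visits to $I$, the starting node included. The constant in $O_\varepsilon(\cdot)$ depends only on $\varepsilon$.

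\section{Anchored iterations with recycled residuals}
\label{sec:2}

We first record the algebra behind the known analyses of \eqref{e:hal} \cite{Dia,Lie}, with an error term added.

\begin{lemma}
\label{l:pot}
Let $a,u,u',u^*,r,r',e$ be vectors in a real Hilbert space, let $b\geq 1$, and set $U(b,u,r)=b(b-1)\|r\|^2+2b\scal{u-a}{r}$.
\begin{enumerate}
\item\label{l:poti}
If $(b+1)u'=a+b(u-r-e)$, then
\begin{multline*}
b(b+1)\big(2\scal{u'-u}{r'-r}-\|r'-r\|^2\big)\\
=U(b,u,r)-U(b+1,u',r')-2b\scal{e}{(b+1)r'-br}.
\end{multline*}
\item\label{l:potii}
If $2\scal{u-u^*}{r}\geq\|r\|^2$, then $U(b,u,r)\geq\|br+u^*-a\|^2-\|u^*-a\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:poti}: Use $b(u'-u)=a-u'-b(r+e)$ in the scalar product with $r'$, use $(b+1)(u'-u)=a-u-b(r+e)$ in the one with $r$, and expand.

\ref{l:potii}: The hypothesis gives $U(b,u,r)\geq b^2\|r\|^2+2b\scal{u^*-a}{r}$.
\end{proof}

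The operator of Section~\ref{sec:3} cannot be evaluated exactly, but a guess of its residual can be improved by a fixed factor. One such improvement per iteration turns out to be enough if the previous residual serves as the guess. This reuse is in the spirit of Popov's method \cite{Pop} and of its anchored version \cite{TL}.

\begin{proposition}
\label{p:hal}
Let $\KK$ be a real Hilbert space, let $\bS\colon\KK\to\KK$ be nonexpansive, let $\bu^*\in\Fix\bS$, and set $\bA=\Id-\bS$. Let $\zeta\in\left]0,1/2\right]$, $\bu_0\in\KK$, and $\bq_{-1}=0$. Suppose that, for every $n\in\NN$,
\begin{equation}
\label{e:inex}
\|\bq_n-\bA\bu_n\|\leq\frac{\zeta}{24}\|\bq_{n-1}-\bA\bu_n\|
\quad\text{and}\quad
\bu_{n+1}=\frac{\bu_0+(n+1)(\bu_n-(1-\zeta)\bq_n)}{n+2}.
\end{equation}
Set $\Delta=\|\bu_0-\bu^*\|$. Then $(\bu_n)_{n\in\NN}$ converges strongly to a fixed point of $\bS$, and
\begin{equation}
(\forall n\in\NN)\quad\|\bA\bu_n\|\leq\frac{2\Delta}{(1-\zeta)^2(n+1)}
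\quad\text{and}\quad\|\bu_n-\bu^*\|\leq 2\Delta.
\end{equation}
\end{proposition}
\begin{proof}
Set $r_n=(1-\zeta)\bA\bu_n$, $e_n=(1-\zeta)\bq_n-r_n$, and $r_{-1}=e_{-1}=0$. Further, set
\[
\epsilon_n=(n+1)\|e_n\|,\quad d_n=(n+1)\|r_n-r_{n-1}\|,\quad
\mu_n=\max_{0\leq k\leq n}(k+1)\|r_k\|,\quad\sigma_n^2=\sum_{k=1}^nd_k^2.
\]
By \eqref{e:inex}, $\epsilon_k\leq(\zeta/24)(d_k+2\epsilon_{k-1})$, where $\epsilon_{-1}=0$. Since $d_0\leq\mu_n$, Minkowski's inequality gives
\begin{equation}
\label{e:eps}
\bigg(\sum_{k=0}^{n-1}\epsilon_k^2\bigg)^{1/2}\leq\frac{\zeta}{23}(\mu_n+\sigma_n).
\end{equation}
The nonexpansiveness of $\bS$ yields $2\scal{\bu_{k+1}-\bu_k}{r_{k+1}-r_k}\geq(1+\zeta)\|r_{k+1}-r_k\|^2$ and $2\scal{\bu_k-\bu^*}{r_k}\geq\|r_k\|^2$. Set $U_k=U(k+1,\bu_k,r_k)$ with $a=\bu_0$, so that $U_0=0$. By Lemma~\ref{l:pot}\ref{l:poti},
\[
U_{k+1}+\frac\zeta2d_{k+1}^2\leq U_k+2\epsilon_k(d_{k+1}+\|r_k\|).
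\]
We sum over $k<n$ and use \eqref{e:eps} and $\sum_{k<n}\|r_k\|^2\leq\pi^2\mu_n^2/6$ to get
\[
U_n+\frac\zeta2\sigma_n^2\leq\frac{2\zeta}{23}(\mu_n+\sigma_n)(\sigma_n+1.3\,\mu_n)
\leq\frac\zeta4(\mu_n^2+\sigma_n^2).
\]
Hence
\begin{equation}
\label{e:U}
(\forall n\in\NN)\quad U_n+\frac\zeta4\sigma_n^2\leq\frac\zeta4\mu_n^2.
\end{equation}
Let $k\leq n$ attain the maximum that defines $\mu_n$. Then $\mu_k=\mu_n$, and Lemma~\ref{l:pot}\ref{l:potii} gives $\mu_n^2-2\mu_n\Delta\leq U_k\leq\zeta\mu_n^2/4$. Thus $\mu_n\leq 2\Delta/(1-\zeta/4)\leq 3\Delta$, which implies the bound on $\|\bA\bu_n\|$.

Lemma~\ref{l:pot}\ref{l:potii} also gives $U_n\geq-\Delta^2$. Therefore $\sigma_n\leq\mu_n+2\Delta/\sqrt\zeta$ by \eqref{e:U}, and $\sum_{k\in\NN}\epsilon_k^2\leq\Delta^2$ by \eqref{e:eps}. Let $(\mathbf h_n)_{n\in\NN}$ be generated from $\bu_0$ by \eqref{e:hal} for the nonexpansive operator $\Id-(1-\zeta)\bA$. Then $\|\mathbf h_n-\bu^*\|\leq\Delta$ and
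\[
(k+2)\|\bu_{k+1}-\mathbf h_{k+1}\|\leq(k+1)\|\bu_k-\mathbf h_k\|+\epsilon_k.
\]
It follows that $\|\bu_n-\mathbf h_n\|\leq\Delta/\sqrt{n+1}$. Since $(\mathbf h_n)_{n\in\NN}$ converges strongly to a point in $\Fix\bS$ \cite{Wit}, the remaining claims follow.
\end{proof}

\section{Solving Problem~\ref{prob:1} with block updates}
\label{sec:3}

\subsection{Flows and offsets}

Equip $\HH^E$ with the scalar product $\scal{c}{c'}=\sum_{e\in E}p_e\scal{c_e}{c'_e}$. The space of \emph{offsets} is
\begin{equation}
\CC=\bigg\{c\in\HH^E\;\bigg|\;\sum_{(u,v)\in E}\omega_{(u,v)}c_{(u,v)}=0
\;\text{ for every averaging node }v\bigg\}.
\end{equation}
The projector $\Pi$ onto $\CC$ subtracts from each component the weighted mean over the links into the same node. The exact offsets at $x\in\HH$ are
\begin{equation}
Cx=(F_vx-F_ux)_{(u,v)\in E}=-\Pi\big((F_ux)_{(u,v)\in E}\big)\in\CC.
\end{equation}

\begin{lemma}
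\label{l:flow}
\leavevmode
\begin{enumerate}
\item\label{l:flowi}
For every $x\in\HH$, \eqref{e:sys} has a unique solution. Successive substitution converges to it at a linear rate that depends only on the architecture.
\item\label{l:flowii}
For every $\phi\in\RR^V$,
$\phi_o-\phi_0=\sum_{v\in I}p_v(\phi_v-\phi_{v^-})+\sum_{(u,v)\in E}p_{(u,v)}(\phi_v-\phi_u)$.
\item\label{l:flowiii}
Every $F_v$ is nonexpansive and, for all $x$ and $x'$ in $\HH$,
\begin{equation}
\label{e:diss}
\|Cx-Cx'\|^2\leq\|x-x'\|^2-\|Tx-Tx'\|^2=2\scal{x-x'}{Ax-Ax'}-\|Ax-Ax'\|^2.
\end{equation}
\item\label{l:flowiv}
There exists a probability distribution $(\pi_\gamma)_{\gamma\in\Gamma}$ on a set $\Gamma$ of at most $M+1$ paths under which every $v\in I$ is visited $p_v$ times on average, and every $e\in E$ is crossed $p_e$ times on average.
\end{enumerate}
\end{lemma}
\begin{proof}
From any node, the backward walk reaches $0$ within $|V|$ steps with probability at least some $\theta>0$. In particular, its duration has a geometric tail.

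\ref{l:flowi}: With $y_0=x$ held fixed, the right-hand sides of \eqref{e:sys} define a map whose $|V|$th power is a $(1-\theta)$-contraction for the maximum norm.

\ref{l:flowii}: Telescope $\phi$ along the walk started from $o$ and take expectations.

\ref{l:flowiii}: Apply \ref{l:flowii} to $\phi_v=\|F_vx-F_vx'\|^2$. The first sum is at most $0$. By the variance identity at each averaging node, the second equals $-\|Cx-Cx'\|^2$. The same argument for the walk started from $v$ gives $\phi_v\leq\phi_0$.

\ref{l:flowiv}: The walk started from $o$, read in reverse, is a random path. Its numbers of visits and crossings form an integrable random vector in $\RR^M$. In finite dimension, the mean of such a vector lies in the convex hull of its range. Now apply Carath\'eodory's theorem.
\end{proof}

Fix such a distribution, with all $\pi_\gamma>0$, and let $H$ bound the lengths of the paths in $\Gamma$. Then $H$ depends only on the architecture, and in the acyclic case it can be taken as in Theorem~\ref{t:main}. Note that $L\leq H$ and $\sum_{e\in E}p_e\leq H$.

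\subsection{Rounds}

For the rest of this section,
\begin{equation}
\label{e:par}
\zeta\in\left]0,1/2\right],\quad P\geq 1,\quad
\Lambda=\frac{625HP^2}{\zeta^2},\quad\lambda=\frac{2\Lambda}{\zeta},
\quad\text{and}\quad W=(M+1)H.
\end{equation}
Take $\lceil P\pi_\gamma/(1-\zeta)\rceil$ copies of each $\gamma\in\Gamma$ and divide the mass $P\pi_\gamma$ equally among them. List all the copies, in any fixed order, as $\gamma_1,\ldots,\gamma_k$, with masses $f_1,\ldots,f_k$. Then
\begin{equation}
\label{e:bal}
0<f_j\leq 1-\zeta,\qquad\sum_{j=1}^kf_j=P,\qquad
\sum_{j=1}^kf_j\cdot\#\{\text{crossings of $e$ by $\gamma_j$}\}=Pp_e\quad(e\in E).
\end{equation}
Given $(x,c)\in\HH\times\CC$, a \emph{round} starts from $z_0=x$ and $g=0\in\HH^E$ and performs
\begin{equation}
\label{e:round}
\begin{array}{l}
\text{for}\;j=1,\ldots,k\\
\left\lfloor
\begin{array}{l}
z\leftarrow z_{j-1}\\
\text{traverse $\gamma_j$ from $0$ to $o$}\\
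\left\lfloor
\begin{array}{l}
\text{on entering $v\in I$:}\quad z\leftarrow R_vz\\
\text{on crossing $e\in E$:}\quad z\leftarrow z+c_e,\;\text{ then }\;g_e\leftarrow g_e+f_jz/(Pp_e)
\end{array}
\right.\\
y_j=z\\
z_j=(1-f_j)z_{j-1}+f_jy_j.
\end{array}
\right.
\end{array}
\end{equation}
It returns $X(x,c)=z_k$ and $G(x,c)=\Pi g$. For every $I'\subset I$, the number of evaluations that it makes at the nodes of $I'$ is at most
\begin{equation}
\label{e:cost}
\frac{P}{1-\zeta}\sum_{v\in I'}p_v+W.
\end{equation}

\begin{lemma}
\label{l:round}
Let $(x,c)$ and $(x',c')$ be in $\HH\times\CC$.
\begin{enumerate}
\item\label{l:roundi}
$\|X(x,c)-X(x',c')\|^2\leq\|x-x'\|^2+2P\scal{G(x,c)-G(x',c')}{c-c'}$.
\item\label{l:roundii}
$X(x,\cdot)$ is $P\sqrt H$-Lipschitzian and $G(x,\cdot)$ is $2PH$-Lipschitzian.
\item\label{l:roundiii}
If $x'\in\Fix T$, then $X(x',Cx')=x'$ and $G(x',Cx')=0$.
\item\label{l:roundiv}
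Let $(z_j)_{0\leq j\leq k}$ be generated from $(x,c)$. Set $r=Ax'$ and $\sigma=\sum_{j=1}^k\|z_j-z_{j-1}+f_jr\|$. Then
\begin{multline*}
2\sum_{j=1}^kf_j\scal{z_j-x'}{r}+\frac{\zeta\sigma^2}{P}+P\|c-Cx'\|^2\\
\leq\|x-x'\|^2-\|X(x,c)-x'\|^2+2P\scal{G(x,c)}{c-Cx'}.
\end{multline*}
\end{enumerate}
\end{lemma}
\begin{proof}
Traverse every $\gamma_j$ twice: once from a point $w_j$ with offsets $c$, and once from a point $w'_j$ with offsets $c'$. Write $\Delta$ for the difference between corresponding quantities. An operator node does not increase $\|\Delta z\|$. Crossing $e$ changes $\|\Delta z\|^2$ by exactly $2\scal{\Delta z}{\Delta c_e}-\|\Delta c_e\|^2$, where $\Delta z$ is taken after the crossing. We multiply by $f_j$ and sum. Using \eqref{e:bal} and $\Delta c\in\CC$, we obtain
\begin{equation}
\label{e:key}
\sum_{j=1}^kf_j\big(\|\Delta y_j\|^2-\|\Delta w_j\|^2\big)
\leq 2P\scal{\Pi\Delta g}{\Delta c}-P\|\Delta c\|^2.
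\end{equation}

\ref{l:roundi}: Compare the two rounds, so that $\Delta w_j=\Delta z_{j-1}$. By convexity, $\|\Delta z_j\|^2-\|\Delta z_{j-1}\|^2\leq f_j(\|\Delta y_j\|^2-\|\Delta z_{j-1}\|^2)$. Sum and apply \eqref{e:key}.

\ref{l:roundii}: Compare the rounds from $(x,c)$ and $(x,c')$. Let $s_j$ be the sum of $\|\Delta c_e\|$ over the at most $H$ crossings made by $\gamma_j$. By Cauchy--Schwarz and \eqref{e:bal}, $\sum_jf_js_j^2\leq PH\|\Delta c\|^2$, and hence $\sum_jf_js_j\leq P\sqrt H\|\Delta c\|$. During traversal $j$ we have $\|\Delta z\|\leq\|\Delta z_{j-1}\|+s_j$. Thus $\|\Delta z_j\|\leq\|\Delta z_{j-1}\|+f_js_j$, so that $\|\Delta z_j\|\leq P\sqrt H\|\Delta c\|$ for every $j$. Since $g_e$ is a convex combination of the values recorded at $e$,
\[
\|\Pi\Delta g\|^2\leq\|\Delta g\|^2\leq\frac HP\sum_{j=1}^kf_j\big(P\sqrt H\|\Delta c\|+s_j\big)^2
\leq H^2(P+1)^2\|\Delta c\|^2.
\]

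\ref{l:roundiii}--\ref{l:roundiv}: Take $c'=Cx'$ and $w'_j=x'$ for every $j$. The second vector then equals $F_vx'$ whenever it is at node $v$. Hence $y'_j=x'-r$ and $g'_{(u,v)}=F_vx'$, so that $\Pi g'=0$. For $r=0$ this proves \ref{l:roundiii}. Now take $w_j=z_{j-1}$. Then $z_j-x'+f_jr=(1-f_j)\Delta w_j+f_j\Delta y_j$, and therefore
\[
\|z_j-x'+f_jr\|^2=(1-f_j)\|\Delta w_j\|^2+f_j\|\Delta y_j\|^2-\frac{1-f_j}{f_j}\|z_j-z_{j-1}+f_jr\|^2.
\]
The left-hand side is at least $\|z_j-x'\|^2+2f_j\scal{z_j-x'}{r}$. To conclude, sum over $j$ and use \eqref{e:key}, $1-f_j\geq\zeta$, and $\sigma^2\leq P\sum_j\|z_j-z_{j-1}+f_jr\|^2/f_j$.
\end{proof}

\subsection{The lifted operator}

Let $\KK=\HH\times\CC$, with $\|(x,b)\|^2=\|x\|^2+\Lambda\|b\|^2$, and write $[x]=(x,Cx)$. By Lemma~\ref{l:round}\ref{l:roundii}, $(P/\Lambda)G(x,\cdot)$ has Lipschitz constant $2\zeta^2/625<1$. We can thus define
\begin{equation}
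\label{e:S}
\bS(x,b)=\big(X(x,c),c\big),\quad\text{where $c$ is the unique solution to}\quad
c=b-\frac P\Lambda G(x,c).
\end{equation}
Set $\bA=\Id-\bS$. Given $\bu=(x,b)$ and a guess $\bq=(q,q')$ of $\bA\bu$, one round computes
\begin{equation}
\mathbf Q(\bu,\bq)=\Big(x-X(x,b-q'),\;\frac P\Lambda G(x,b-q')\Big).
\end{equation}
The last assertion below is the sense in which $\bS$ does the work of $P$ applications of $T$.

\begin{proposition}
\label{p:S}
Let $\bu=(x,b)\in\KK$ and set $\rho=\|\bA\bu\|$.
\begin{enumerate}
\item\label{p:Si}
$\bS$ is nonexpansive, and $[x']\in\Fix\bS$ for every $x'\in\Fix T$.
\item\label{p:Sii}
For every $\bq\in\KK$, $\|\mathbf Q(\bu,\bq)-\bA\bu\|\leq(\zeta/24)\|\bq-\bA\bu\|$.
\item\label{p:Siii}
$\|AJ_\lambda x\|\leq\dfrac{\rho}{(1-\zeta)P}$ and $\|\bu-[J_\lambda x]\|\leq\dfrac{4\lambda\rho}{P}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:Si}: For two points of $\KK$, \eqref{e:S} gives
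\begin{equation}
\label{e:cancel}
2P\scal{\Delta G}{\Delta c}=2\Lambda\scal{\Delta b-\Delta c}{\Delta c}
\leq\Lambda\|\Delta b\|^2-\Lambda\|\Delta c\|^2.
\end{equation}
The claims follow from Lemma~\ref{l:round}\ref{l:roundi} and \ref{l:roundiii}.

\ref{p:Sii}: Let $c$ be as in \eqref{e:S} and set $\kappa=\zeta/25$. The second component of $\bA\bu$ is $b-c=(P/\Lambda)G(x,c)$, so $\sqrt\Lambda\|(b-q')-c\|\leq\|\bq-\bA\bu\|$. By Lemma~\ref{l:round}\ref{l:roundii}, $\|\mathbf Q(\bu,\bq)-\bA\bu\|^2\leq(\kappa^2+4\kappa^4)\|\bq-\bA\bu\|^2$, and $\kappa^2+4\kappa^4\leq(\zeta/24)^2$.

\ref{p:Siii}: Set $x'=J_\lambda x$ and $r=Ax'$, so that $x-x'=\lambda r$. With $c$ as in \eqref{e:S}, set $s=P\|r\|$ and $t=\|c-Cx'\|$. We apply Lemma~\ref{l:round}\ref{l:roundiv}. As in \eqref{e:cancel}, its right-hand side is at most
\[
\|\bu-[x']\|^2-\|\bS\bu-[x']\|^2\leq 2\rho\|\bu-[x']\|.
\]
Since $\sqrt\Lambda\|b-c\|\leq\rho$, we also have
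\begin{equation}
\label{e:dist}
\|\bu-[x']\|\leq\lambda s/P+\sqrt\Lambda\,t+\rho.
\end{equation}
On the left-hand side, $\|z_j-x\|\leq\sigma+P\|r\|$ implies that $\scal{z_j-x'}{r}\geq(\lambda-P)\|r\|^2-\sigma\|r\|$. After multiplication by $P$ we get
\[
2(\lambda-P)s^2-2P\sigma s+\zeta\sigma^2+P^2t^2\leq 2\lambda\rho s+2P\sqrt\Lambda\,\rho t+2P\rho^2.
\]
Now $\zeta\sigma^2-2P\sigma s\geq-P^2s^2/\zeta$, $2P\sqrt\Lambda\,\rho t\leq P^2t^2/2+2\Lambda\rho^2$, and $2P+P^2/\zeta\leq\Lambda$. Hence
\begin{equation}
\label{e:quad}
(2\lambda-\Lambda)s^2+P^2t^2/2\leq 2\lambda\rho s+3\Lambda\rho^2.
\end{equation}
If $s>\rho$, this gives $2\lambda(1-\zeta)s=(2\lambda-4\Lambda)s\leq 2\lambda\rho$. So in all cases $s\leq\rho/(1-\zeta)\leq 2\rho$, which is the first bound. Since $\Lambda\leq\lambda/4$, \eqref{e:quad} then yields $P^2t^2\leq 10\lambda\rho^2$ and $\sqrt\Lambda\,t\leq 1.6\,\lambda\rho/P$. The second bound follows from \eqref{e:dist}.
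\end{proof}

The small residual in \ref{p:Siii} is that of $J_\lambda x$, so we need to compute this point. The same rounds do it.

\begin{lemma}
\label{l:res}
From $\bu=(x,b)\in\KK$ one can compute, in $O(\lambda P^{-1}\ln\lambda)$ rounds, a point $\mathbf J\bu\in\KK$ such that $\|\mathbf J\bu-[J_\lambda x]\|\leq\lambda^{-3}\|\bu-[J_\lambda x]\|$.
\end{lemma}
\begin{proof}
Add a new output node with parent $o$, carrying the known operator $y\mapsto(x+\lambda y)/(\lambda+1)$, and extend the paths $\gamma_j$ to it. This changes neither $\CC$, nor $C$, nor the cost of a round. The proofs of Lemma~\ref{l:round} and Proposition~\ref{p:S} use $H$ only as a bound on the number of crossings of a path, so they apply with the same parameters. We mark the new objects with a tilde. The operator $\widetilde T$ is a $\lambda/(\lambda+1)$-contraction with fixed point $h=J_\lambda x$.

Let $\mathbf w\in\KK$ and $\rho=\|\widetilde\bA\mathbf w\|$. By Proposition~\ref{p:S}\ref{p:Siii}, there exists $x'\in\HH$ such that $\|\widetilde Ax'\|\leq 2\rho/P$ and $\|\mathbf w-[x']\|\leq 4\lambda\rho/P$. The contraction property gives $\|x'-h\|\leq(\lambda+1)\|\widetilde Ax'\|$, and \eqref{e:diss} gives $\|Cx'-Ch\|^2\leq 2(\lambda+1)\|\widetilde Ax'\|^2$. Thus $\|[x']-[h]\|\leq(\lambda+1+\Lambda)\|\widetilde Ax'\|\leq 4\lambda\rho/P$, and
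\[
(\forall\mathbf w\in\KK)\quad\|\mathbf w-[h]\|\leq\frac{8\lambda}{P}\|\widetilde\bA\mathbf w\|.
\]
By Propositions~\ref{p:hal} and \ref{p:S}, $\lceil 128\lambda/P\rceil$ iterations of \eqref{e:inex} with $\bq_n=\widetilde{\mathbf Q}(\bu_n,\bq_{n-1})$ therefore halve the distance to $[h]$. Perform $\lceil 3\log_2\lambda\rceil$ such runs in succession, starting from $\bu$.
\end{proof}

\subsection{The deterministic method}

\begin{theorem}
\label{t:up}
In the setting of Problem~\ref{prob:1}, let $\zeta\in\left]0,1/2\right]$ and set
\[
P=\min\Big\{\sqrt K,\frac{W}{\zeta L}\Big\},\qquad
N=\Big\lfloor\frac{2K}{(1-\zeta)^5P}\Big\rfloor,\qquad
\mathbf a=\Big(a_0,-\Pi\big((a_u)_{(u,v)\in E}\big)\Big).
\]
With the parameters \eqref{e:par}, compute
\begin{equation}
\label{e:alg}
\begin{array}{l}
\bu_0=\mathbf J\mathbf a,\quad\bq_{-1}=0\\
\text{for}\;n=0,\ldots,N-1\\
\left\lfloor
\begin{array}{l}
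\bq_n=\mathbf Q(\bu_n,\bq_{n-1})\\
\bu_{n+1}=\big(\bu_0+(n+1)(\bu_n-(1-\zeta)\bq_n)\big)/(n+2)
\end{array}
\right.\\
\overline x=\text{first component of }\mathbf J\bu_N.
\end{array}
\end{equation}
Then:
\begin{enumerate}
\item\label{t:upi}
$\|\overline x-T\overline x\|\leq D/K$ and $\|\overline x-x^*\|\leq 5D$.
\item\label{t:upii}
For every $I'\subset I$, the number of evaluations made at the nodes of $I'$ is at most
\[
\bigg(\frac{2}{(1-\zeta)^6}\sum_{v\in I'}p_v+64\zeta L\bigg)K+O_\zeta\big(MH^2\sqrt K\ln(2HK)\big).
\]
\item\label{t:upiii}
If the loop is continued indefinitely, the first component of $\bu_n$ converges strongly to a fixed point of $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $P\geq 1$, since $L\leq H\leq W$.

\ref{t:upi}: Set $h=J_\lambda a_0$. By \eqref{e:diss} and $\Lambda\leq\lambda$,
\[
\|[h]-[x^*]\|^2\leq\|h-x^*\|^2+2\lambda\scal{h-x^*}{Ah}\leq\|h+\lambda Ah-x^*\|^2=\|a_0-x^*\|^2\leq D^2.
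\]
Since $\sum_ep_e\leq H\leq\Lambda$, we have $\|\mathbf a-[x^*]\|\leq\sqrt{1+\Lambda H}\,D\leq\lambda D$. Lemma~\ref{l:res} thus gives
\[
\|\bu_0-[x^*]\|\leq D+\lambda^{-3}(\lambda+1)D\leq D/(1-\zeta).
\]
Write $\bu_N=(x,b)$ and $\rho=\|\bA\bu_N\|$. By Proposition~\ref{p:S}\ref{p:Si}--\ref{p:Sii}, Proposition~\ref{p:hal} applies, and
\[
\rho\leq\frac{2D}{(1-\zeta)^3(N+1)}\quad\text{and}\quad\|x-x^*\|\leq 4D.
\]
Proposition~\ref{p:S}\ref{p:Siii} and Lemma~\ref{l:res} yield $\|\overline x-J_\lambda x\|\leq 4\rho/(P\lambda^2)\leq D$. Hence $\|\overline x-x^*\|\leq 5D$ and
\[
\|A\overline x\|\leq\frac\rho P\Big(\frac1{1-\zeta}+\frac8{\lambda^2}\Big)
\leq\frac{\rho}{(1-\zeta)^2P}\leq\frac{2D}{(1-\zeta)^5P(N+1)}\leq\frac DK.
\]

\ref{t:upii}: By \eqref{e:cost}, the loop makes at most $2K(1-\zeta)^{-6}\sum_{v\in I'}p_v+64WK/P$ evaluations in $I'$, and $WK/P\leq W\sqrt K+\zeta LK$. The two calls to $\mathbf J$ take $O_\zeta(HP\ln(2HP))$ rounds, each with at most $2PL+W\leq 3W/\zeta$ evaluations. It remains to use $P\leq\sqrt K$ and $W\leq 2MH$.

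\ref{t:upiii}: By Proposition~\ref{p:hal}, $\bu_n$ converges strongly to some $(x,b)\in\Fix\bS$. Proposition~\ref{p:S}\ref{p:Siii} with $\rho=0$ shows that $x=J_\lambda x$, that is, $x\in\Fix T$.
\end{proof}

\begin{remark}
The method \eqref{e:alg} stores $O(M)$ vectors and activates the operators in a periodic order. Apart from the evaluations, it only forms linear combinations whose coefficients are fixed in advance. It does not use $D$.
\end{remark}

\section{A lower bound for randomized methods}
\label{sec:4}

We use a thresholded version of the signed shift of Park and Ryu \cite{PR}, hidden in a random subspace as in Woodworth and Srebro \cite{WS}. A concave potential carries the estimate through the architecture. For an integer $h\geq 1$, set $q_h=\max_{v\in I}\PP_{v^-}(\ell\geq h)$. Then $q_h\to 0$ as $h\to+\infty$. In the acyclic case, $q_H=0$, where $H$ is the length of the longest path.

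\begin{theorem}
\label{t:low}
Let $N\in\NN$ and $h\geq 1$ be integers such that $N+h<2L(1-2q_h)K$, and let $\beta>0$. If $d$ is large enough then, for every randomized method on $\HH=\RR^d$ that makes at most $N$ evaluations, there exists an instance of Problem~\ref{prob:1} that the method solves with probability at most $\beta$.
\end{theorem}
\begin{proof}
Set $n=N+h$ and $\alpha=1/\sqrt n$. Choose $\tau\in\left]0,\alpha/n\right]$ so small that $\kappa=2\alpha-n\tau$ satisfies
\begin{equation}
\label{e:tau}
L(\kappa-2\kappa q_h-n\tau)/\sqrt n>1/K.
\end{equation}
Define $\psi(t)=\min\{\max\{t-\tau,0\},\kappa\}$ and, for $\xi\in\RR^n$,
\[
\Psi\xi=\big(\kappa-\psi(\xi_n),\psi(\xi_1),\ldots,\psi(\xi_{n-1})\big)
\quad\text{and}\quad\Phi(\xi)=\sum_{j=1}^n\min\{\xi_j,\kappa\}.
\]
The operator $\Psi$ is nonexpansive. Its values lie in $[0,\kappa]^n$, and so have norm at most $2$. It fixes the point $(\alpha-(j-1)\tau)_{1\leq j\leq n}$, which has norm at most $1$. The function $\Phi$ is concave and $\sqrt n$-Lipschitzian. Since $\psi(t)\geq\min\{t,\kappa\}-\tau$,
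\begin{equation}
\label{e:Phi}
\Phi(\Psi\xi)\geq\Phi(\xi)+\kappa-2\psi(\xi_n)-n\tau.
\end{equation}

Set $\theta=\PP_o(\ell\geq 1)>0$ and let $B\subset\RR^d$ be the closed ball with center $0$ and radius $\varrho=2+1/\theta$. Let $U\colon\RR^n\to\RR^d$ be a uniformly distributed linear isometry, with columns $u_1,\ldots,u_n$. Attach to every operator node the same operator $R=U\circ\Psi\circ U^*\circ\proj_B$. It has a fixed point $x^*$ with $\|x^*\|\leq 1$, and $F_vx^*=x^*$ for every $v$. Together with $a_v=0$ and $D=1$, this is an instance of Problem~\ref{prob:1}.

\emph{Step 1: the method does not find the last $h$ columns.}
Fix its random seed. We may assume that it makes exactly $N$ queries $y_1,\ldots,y_N$, and we call its output $y_{N+1}$. Consider a modified run in which the $k$th answer is computed after setting to zero the coordinates of index at least $k$ of $U^*\proj_By_k$. That answer is determined by $y_k$ and $u_1,\ldots,u_k$. Hence, in the modified run, $y_k$ is a function of $u_1,\ldots,u_{k-1}$. Given these vectors, each $u_j$ with $j\geq k$ is uniform on the unit sphere of their orthogonal complement, so $\EE\scal{\proj_By_k}{u_j}^2\leq\varrho^2/(d-n)$. Therefore, outside an event of probability at most $n^2\varrho^2/(\tau^2(d-n))$,
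\begin{equation}
\label{e:hid}
\scal{\proj_By_k}{u_j}\leq\tau\quad\text{whenever}\quad 1\leq k\leq N+1\;\text{ and }\;k\leq j\leq n.
\end{equation}
This probability is at most $\beta$ for $d$ large. Since $\psi$ vanishes on $\left]-\infty,\tau\right]$, the modified run coincides with the true one when \eqref{e:hid} holds.

\emph{Step 2: under \eqref{e:hid}, the output $x=y_{N+1}$ fails.}
Let $\sigma$ be the first node of $I\cup\{0\}$ occupied by the backward walk started from $v$. Iterating the averaging equations in \eqref{e:sys} gives
\begin{equation}
\label{e:first}
F_vx=\EE_v(F_\sigma x).
\end{equation}
In particular, $Tx=(1-\theta)x+\theta y$ with $\|y\|\leq 2$. If $x\notin B$, then $\|x-Tx\|>\theta(\varrho-2)=1\geq 1/K$.

Now let $x\in B$. By \eqref{e:first}, every $F_vx$ lies in $B$. Set $\xi^v=U^*F_vx$, so that $\xi^v=\Psi\xi^{v^-}$ for $v\in I$. We claim that
\begin{equation}
\label{e:front}
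(\forall k\in\{1,\ldots,h\})(\forall v\in V)\quad\xi^v_{N+k}\leq\tau+\kappa\,\PP_v(\ell\geq k).
\end{equation}
We use induction on $k$. By \eqref{e:first} and the Markov property, it is enough to consider $v\in I\cup\{0\}$. For $v=0$, use \eqref{e:hid}. For $v\in I$ and $k=1$, use $\xi^v\in[0,\kappa]^n$. For $v\in I$ and $k>1$,
\[
\xi^v_{N+k}=\psi\big(\xi^{v^-}_{N+k-1}\big)\leq\kappa\,\PP_{v^-}(\ell\geq k-1)=\kappa\,\PP_v(\ell\geq k).
\]
This proves \eqref{e:front}. Taking $k=h$ gives $\psi(\xi^{v^-}_n)\leq\kappa q_h$ for every $v\in I$.

Finally, apply Lemma~\ref{l:flow}\ref{l:flowii} to $\phi_v=\Phi(\xi^v)$. The sum over the links is nonnegative by concavity. Hence \eqref{e:Phi} gives
\[
\sqrt n\,\|Tx-x\|\geq\phi_o-\phi_0\geq L(\kappa-2\kappa q_h-n\tau),
\]
and $\|x-Tx\|>1/K$ by \eqref{e:tau}.

The probability of success, over $U$ and the seed, is thus at most $\beta$. The same bound then holds for some fixed $U$.
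\end{proof}

\begin{proof}[Proof of \eqref{e:main} and of Theorem~\ref{t:main}\ref{t:maini}]
Theorem~\ref{t:low} with $\beta<1/2$ gives $\Nr(K)\geq 2L(1-2q_h)K-h$ for every $h$. Hence $\liminf\Nr(K)/K\geq 2L$, and in the acyclic case we may take $h=H$. Clearly $\Nr\leq\Nd$. For the upper bounds, use Theorem~\ref{t:up} with $I'=I$ and with $\zeta$ such that $2(1-\zeta)^{-6}+64\zeta\leq 2+\varepsilon$.
\end{proof}

\begin{remark}
\label{r:each}
Let $\varnothing\neq I'\subset I$. Setting $R_v=\Id$ outside $I'$ turns those nodes into averaging nodes with one parent. By Theorem~\ref{t:low}, every method then needs $(2\sum_{v\in I'}p_v-o(1))K$ evaluations in $I'$ in the worst case, even if all other evaluations are free. By Theorem~\ref{t:up}\ref{t:upii}, with $\zeta\to 0$ slowly enough as $K\to+\infty$, one method meets all these bounds at once. In particular, it is asymptotically optimal for each operator separately, with $(2p_v+o(1))K$ evaluations of $R_v$.
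\end{remark}

\section{Random paths}
\label{sec:5}

In this section the architecture is acyclic, $H$ is the length of its longest path, and
\begin{equation}
\zeta\in\left]0,1/2\right],\qquad\delta=\frac\zeta H,\qquad q=\frac{\zeta L}{M},\qquad
\Lambda=\frac{2}{q\delta}=\frac{2MH}{\zeta^2L}\geq 8.
\end{equation}
For a table $t\in\HH^V$ and an averaging node $v$, set
\[
\overline t_v=\sum_{(u,v)\in E}\omega_{(u,v)}t_u
\quad\text{and}\quad
\var_vt=\sum_{(u,v)\in E}\omega_{(u,v)}\|t_u-\overline t_v\|^2.
\]
Let $Q(t)$ be the sum of $p_v\var_vt$ over the averaging nodes, and write $Fx=(F_vx)_{v\in V}$. Then $Q(Fx-Fx')=\|Cx-Cx'\|^2$.

Given $(x,t)$, we define random vectors $Z_v$ recursively. We set $Z_0=x$, and $Z_v=R_vZ_{v^-}$ for $v\in I$. At an averaging node $v$, we draw a parent $u$ according to the weights, draw $Z_u$, and form $Y_v=Z_u-t_u+\overline t_v$. With probability $1-\delta$ we set $Z_v=Y_v$. Otherwise, $Z_v$ is the mean of $Y_v$ and an independent copy of it. A \emph{step} with anchor $a\in\HH$ and parameter $b$ maps $(x,t)$ to
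\begin{equation}
x^+=\frac{a+bZ_o}{b+1},\qquad
t^+=\begin{cases}t+\frac\delta2(Z'-t),&\text{with probability }q;\\ t,&\text{otherwise},\end{cases}
\end{equation}
where each $Z'_v$ has the law of $Z_v$. To generate $Z'$, we go through the nodes, parents first, and reuse the values $Z'_u$ already obtained. Only the independent copies are drawn afresh. All the coins and choices of parents are independent.

The estimate $Y_v$ is that of SAGA \cite{DBL}, and slowly updated tables appear in \cite{MGTR}. In general $Z_o$ is a biased estimate of $Tx$. In the next proof the table update cancels the term in which the bias appears, and the occasional second sample absorbs the variance of that update.

\begin{lemma}
\label{l:ran}
The expected number of evaluations in a step is at most $(e^\zeta+\zeta)L$. Moreover, let $b\geq 4\Lambda$ and $h\in\HH$, and set $h^+=(a+bTh)/(b+1)$ and $\mathcal E(x,t,h)=\|x-h\|^2+(\Lambda-1)Q(t-Fh)$. Then
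\begin{equation}
\label{e:track}
\EE\,\mathcal E(x^+,t^+,h^+)\leq\Big(\frac b{b+1}\Big)^2\mathcal E(x,t,h)+2\Lambda^2\|Ch^+-Ch\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Each averaging node multiplies the expected cost by $1+\delta$, so $Z_v$ costs at most $(1+\delta)^H\EE_v\ell\leq e^\zeta\EE_v\ell$ on average. Hence $Z'$ costs at most $|I|+|E|\delta e^\zeta H\leq M$, and a step costs at most $e^\zeta L+qM$.

Set $\tau=t-Fh$, $\tau^+=t^+-Fh$, and $\phi_v=\EE\|Z_v-F_vh\|^2$. For $v\in I$ we have $\phi_v\leq\phi_{v^-}$. Let $v$ be an averaging node. Below, sums run over its parents $u$, and $\omega_u=\omega_{(u,v)}$. Set
\[
s^2=\EE\|Y_v-\EE Y_v\|^2\quad\text{and}\quad
\chi=\sum_u\omega_u\scal{\EE Z_u-F_uh}{\tau_u-\overline\tau_v}.
\]
When $u$ is drawn, $Y_v-F_vh=(Z_u-F_uh)-(\tau_u-\overline\tau_v)$. Taking the mean of two independent copies halves the variance. Thus
\[
\phi_v=\sum_u\omega_u\phi_u-2\chi+\var_v\tau-\frac\delta2s^2.
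\]
Next, $\EE\var_v(Z'-t)\leq\sum_u\omega_u\EE\|Z'_u-t_u+\overline t_v-\EE Y_v\|^2=s^2$. Since $Z'-t=(Z'-Fh)-\tau$ and $\Lambda q\delta/2=1$, expanding the square gives
\[
\Lambda\,\EE\var_v\tau^+\leq(\Lambda-2)\var_v\tau+2\chi+\frac\delta2s^2.
\]
When we add the last two displays, both $\chi$ and $s$ disappear. Lemma~\ref{l:flow}\ref{l:flowii} then yields
\begin{equation}
\label{e:rkey}
\EE\|Z_o-Th\|^2+\Lambda\,\EE Q(t^+-Fh)\leq\mathcal E(x,t,h).
\end{equation}
Set $\theta=b/(b+1)$. Then $x^+-h^+=\theta(Z_o-Th)$ and $\theta^2\Lambda\geq\Lambda-1/2$. By Young's inequality,
\[
(\Lambda-1)Q(t^+-Fh^+)\leq(\Lambda-1/2)Q(t^+-Fh)+2\Lambda^2Q(Fh^+-Fh).
\]
Multiplying \eqref{e:rkey} by $\theta^2$ now gives \eqref{e:track}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\ref{t:mainii}]
Suppose that we start from $(a,Fa)$ and make $n$ steps with anchor $a$ and a constant parameter $b\geq 4\Lambda$. For $h=J_ba$ we have $h^+=h$. By \eqref{e:track} and \eqref{e:diss}, the resulting state $(x,t)$ satisfies
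\begin{equation}
\label{e:lin}
\EE\,\mathcal E(x,t,J_ba)\leq e^{-n/b}\Lambda\|a-J_ba\|^2.
\end{equation}
The method has three stages.

\emph{Stage 1.} From $(a_0,Fa_0)$, make $\lceil 4\Lambda\ln\Lambda\rceil$ steps with anchor $a_0$ and parameter $4\Lambda$. Call the result $(x_0,t_0)$ and set $h_0=J_{4\Lambda}a_0$. Since $\|a_0-h_0\|\leq D$, \eqref{e:lin} gives $\EE\,\mathcal E(x_0,t_0,h_0)\leq D^2$.

\emph{Stage 2.} Set $b_n=4\Lambda+n$ and $N=\lceil(1+\zeta)(2+\zeta)K\rceil$. For $n<N$, obtain $(x_{n+1},t_{n+1})$ by a step with anchor $a_0$ and parameter $b_n$. For the analysis, set $h_{n+1}=(a_0+b_nTh_n)/(b_n+1)$. As $h_0-a_0=-b_0Ah_0$, we have $U(b_0,h_0,Ah_0)\leq 0$. Lemma~\ref{l:pot} with $a=a_0$ and $e=0$, together with \eqref{e:diss}, gives
\[
\|b_NAh_N+x^*-a_0\|^2+\sum_{n<N}b_nb_{n+1}\|Ch_{n+1}-Ch_n\|^2\leq D^2.
\]
In particular $\|Ah_N\|\leq 2D/b_N$. We multiply \eqref{e:track} by $b_{n+1}^2$, sum, and use $b_{n+1}\leq 2b_n$ to obtain
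\[
b_N^2\,\EE\|x_N-h_N\|^2\leq b_0^2D^2+4\Lambda^2D^2\leq 25\Lambda^2D^2.
\]
Set $\lambda=5\Lambda/\zeta$. Since $h_N=J_\lambda(h_N+\lambda Ah_N)$, we have $\|h_N-J_\lambda h_N\|\leq\lambda\|Ah_N\|$. Hence $\|AJ_\lambda x_N\|\leq\|Ah_N\|+\|x_N-h_N\|/\lambda$, and
\[
\big(\EE\|AJ_\lambda x_N\|^2\big)^{1/2}\leq(2+\zeta)D/b_N.
\]

\emph{Stage 3.} From $(x_N,Fx_N)$, make $\lceil\lambda\ln(4\Lambda\lambda^2/\zeta^2)\rceil$ steps with anchor $x_N$ and parameter $\lambda$, and return the resulting point $\overline x$. By \eqref{e:lin}, applied conditionally on $x_N$, we have $\EE\|\overline x-J_\lambda x_N\|^2\leq(\zeta^2/4)\EE\|AJ_\lambda x_N\|^2$. Therefore
\[
\big(\EE\|A\overline x\|^2\big)^{1/2}\leq(1+\zeta)(2+\zeta)D/b_N\leq D/K.
\]

The method makes $N+O_\zeta(\Lambda\ln\Lambda)$ steps and evaluates $F$ twice. Its expected cost is thus at most $(e^\zeta+\zeta)(1+\zeta)(2+\zeta)LK+O_\zeta(MH\ln(2MH/L))$. It remains to choose $\zeta$ small in terms of $\varepsilon$.
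\end{proof}

\section{Applications}
\label{sec:6}

\subsection{Layered operators}

An operator $S$ is $\alpha$-averaged if $S=(1-\alpha)\Id+\alpha R$ with $R$ nonexpansive. Evaluating $S$ is equivalent to evaluating $R$, and $S$ is an architecture of mean depth $\alpha$. Mean depths add under composition and are averaged under convex combination.

\begin{corollary}
\label{c:cg}
Consider Problem~\ref{prob:1} for the operator \eqref{e:cg}, where each $T_i$ is $\alpha_i$-averaged with $\alpha_i\in\left]0,1\right[$, and the weights $\omega_i>0$ add up to $1$. Set $L=\alpha_0+\sum_{i=1}^m\omega_i\alpha_i$. Then, for every $\varepsilon\in\left]0,1\right]$ and $K\geq 1$,
\[
2LK-4\leq\Nr(K)\leq\Nd(K)\leq(2+\varepsilon)LK+O_\varepsilon\big(m\sqrt K\ln(2K)\big).
\]
A root mean square residual of at most $D/K$ is reached with at most $(2+\varepsilon)LK+O_\varepsilon(m\ln(4m/L))$ evaluations on average.
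\end{corollary}
\begin{proof}
The architecture has $m+1$ operator nodes and $m+3$ links, and $H=4$. Apply Theorem~\ref{t:main}.
\end{proof}

For firmly nonexpansive operators, $L=1$. The total number of evaluations is then asymptotic to $2K$, of which about $K$ go to $T_0$ and $\omega_iK$ to $T_i$.

\begin{example}
Let $T=S_d\circ\cdots\circ S_1$, where $S_l=\sum_i\omega_{l,i}R_{l,i}$ is a convex combination of nonexpansive operators, with $m$ operators in all. Then $L=d$, $M=2m$, and $H=2d$. The cost is $(2d+o(1))K$, against $2mK$ for \eqref{e:hal}. The randomized method makes at most $(2+\varepsilon)dK+O_\varepsilon(md\ln(2m))$ evaluations on average, for all weights and all $K\geq 1$.
\end{example}

\subsection{Coupled systems}

Let $(w_{ij})_{1\leq i,j\leq m}$ be an irreducible stochastic matrix with stationary distribution $(\pi_i)_{1\leq i\leq m}$, and let $R_1,\ldots,R_m$ be nonexpansive. We consider the system
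\begin{equation}
\label{e:net}
(\forall i\in\{1,\ldots,m\})\quad x_i=R_i\bigg(\sum_{j=1}^mw_{ij}x_j\bigg),
\end{equation}
with mean residual $\res(\mathbf x)=\sum_i\pi_i\|x_i-R_i(\sum_jw_{ij}x_j)\|$. A cyclic permutation matrix and projectors give the cycles of the method of periodic projections. If $w_{ii}=0$ and $R_i$ is the proximity operator of a proper lower semicontinuous convex function $f_i$, then \eqref{e:net} describes the Nash equilibria of the game in which player $i$ minimizes $f_i(x_i)+\|x_i-\sum_jw_{ij}x_j\|^2/2$.

\begin{corollary}
\label{c:sys}
Fix the matrix $(w_{ij})$. Suppose that \eqref{e:net} has a solution $\mathbf x^*$ and that points $a_i$ with $\max_i\|a_i-x_i^*\|\leq D$ are given. In the worst case over the operators and the space, the optimal number of evaluations needed to find $\mathbf x$ with $\res(\mathbf x)\leq D/K$ is $(2+o(1))K$ as $K\to+\infty$, for deterministic and for randomized methods.
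\end{corollary}
\begin{proof}
Take operator nodes $1,\ldots,m$, with output $m$. The parent $i^-$ of $i$ is an averaging node whose parents are the nodes $j$ with $w_{ij}>0$, with weights $w_{ij}$, except that the input $0$ takes the place of $m$. The backward walk follows the Markov chain $(w_{ij})$ from $m$ until its first return. Hence $p_i=\pi_i/\pi_m$ and $L=1/\pi_m$. By uniqueness in \eqref{e:sys}, $F_ix_m^*=x_i^*$. The points $a_0=a_m$ and $a_{i^-}=\sum_jw_{ij}a_j$ complete an instance of Problem~\ref{prob:1}.

Let $\mathbf x\in\HH^m$. Apply Lemma~\ref{l:flow}\ref{l:flowii} with $\phi_0=0$, $\phi_i=\|x_i-F_ix_m\|$, and $\phi_{i^-}=\|\sum_jw_{ij}x_j-F_{i^-}x_m\|$. The sum over the links is at most $0$ by convexity, and we obtain $\pi_m\|x_m-Tx_m\|\leq\res(\mathbf x)$. The instances in Theorem~\ref{t:low} satisfy the present assumptions, so that theorem, with $\pi_mK$ in place of $K$, gives the lower bound.

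Conversely, let $\varepsilon\in\left]0,1\right[$. For large $K$, Theorem~\ref{t:up} produces $\overline x$ with $\pi_m\|\overline x-T\overline x\|\leq(1-\varepsilon)D/K$ and $\|\overline x-x_m^*\|\leq 5D$, using at most $(2+\varepsilon)K/(1-\varepsilon)$ evaluations. The point $(F_1\overline x,\ldots,F_{m-1}\overline x,\overline x)$ has mean residual $\pi_m\|\overline x-T\overline x\|$. Since $\|a_v-F_v\overline x\|\leq 6D$, Lemma~\ref{l:flow}\ref{l:flowi} lets us compute its components to within $\varepsilon D/(2K)$ with $O(\ln K)$ further evaluations, where the constant depends on the matrix and on $\varepsilon$. As $\res$ is $2$-Lipschitzian for the maximum norm, the result has mean residual at most $D/K$.
\end{proof}

\end{document}
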